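# CONJUGATE SADDLE-FUNCTIONS AND CURVATURE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

A *coupling* of two sets $Y$ and $V$ is a real-valued function $b$ on $Y\times V$. Following Moreau [9], we call a function on $Y$ *$b$-convex* if it is the supremum of a family of functions $b(\cdot,v)-\beta$. When $b$ is the inner product $(y,v)$ on $R^n$, these are the closed convex functions.

Let $a$ couple $X$ with $U$, and let $b$ couple $Y$ with $V$. A real-valued function $K$ on $X\times Y$ will be called a *saddle-function* if every $K(x,\cdot)$ is $b$-convex and every $-K(\cdot,y)$ is $a$-convex. Its *perturbations* are the functions

$$K(x,y)+a(x,u)-b(y,v), \tag{1.1}$$

to be maximized in $x$ and minimized in $y$. Its upper and lower *conjugates* are

$$\begin{aligned}\overline L(u,v)&=\inf_x\sup_y\,\{b(y,v)-a(x,u)-K(x,y)\},\\ \underline L(u,v)&=\sup_y\inf_x\,\{b(y,v)-a(x,u)-K(x,y)\}.\end{aligned}\tag{1.2}$$

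The case $a=-(x,u)$, $b=(y,v)$ is that of Rockafellar [11], who also admits infinite values. He showed that closed saddle-functions fall into classes, each of them an interval $\underline K\le K\le\overline K$, and that (1.2) pairs these classes off. He also showed that the classes are thin. The two ends are both finite on a product $C\times D$ of convex sets, and they agree as soon as one variable lies in the relative interior of its set. Applied to the conjugate class, thinness is a minimax theorem: finite duality gaps occur only at "corner" values of $\langle u,v\rangle$. He proposed this setting as the natural one for minimax theory.

How much of the theory depends on the perturbations being linear? The classes and their pairing exist for all couplings (§3). Thinness does not, and we shall see that it is a curvature condition. The curvature is the fourth-order tensor $S$ from the regularity theory of optimal transport. If $B$ denotes the mixed Hessian of the coupling, the weak Ma–Trudinger–Wang condition (MTW) requires $S\ge0$ wherever $B=0$. We write $\kappa$ for the infimum of $S/B^2$.

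There are three main results. The first two concern *standard* couplings, which satisfy the usual smoothness, twist and domain convexity hypotheses of optimal transport on compact domains. Exact definitions are in §2.

*For standard couplings, every perturbation of every saddle-function has a saddle-point if and only if $a$ and $b$ both satisfy MTW.*

*For standard couplings, every proper closed class has just one member if and only if $\kappa(a)+\kappa(b)\ge0$.*

The first condition bears on each player separately. The second is stronger, and it is a joint condition: positive curvature on one side can make up for negative curvature on the other. The third result returns to whole spaces and infinite values.

*For $C^4$ couplings on $R^m$ and $R^n$ whose gradient maps are diffeomorphisms of the whole space, Rockafellar's description of the closed classes is valid if and only if $S\ge0$ for both couplings. Otherwise some class has a gap at an interior point of its domain.*

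The first result is a case of Theorem 2, which assumes no convexity of the domains and also covers squared distance on compact Riemannian manifolds. There we prove that the minimax theorem is equivalent to connectedness of level sets and implies MTW. The return from MTW to connectedness on manifolds rests on a recent preprint [10], which is used nowhere else. Theorem 2 is proved only for compact spaces.

Minimax theorems for generalized convex functions have been given by Bednarczuk and Syga [1], under conditions on the individual function rather than on the coupling. The tensor $S$ comes from [8]. Loeper [7] showed that MTW is equivalent to connectedness of contact sets and is necessary for continuity of optimal maps. Kim and McCann [4], [5] studied $S$ without the restriction $B=0$, and observed that MTW does not pass to sums of couplings. Figalli, Kim and McCann [3] proved that $S\ge0$ exactly when the $b$-convex functions form a convex set.

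The sufficiency half of our first result combines Loeper's principle with a known type of minimax theorem, due to Sion [13], Wu [15] and König [6]. Our $\kappa$ plays the part of the convexity index of Debreu and Koopmans [2]. To our knowledge, the necessity half of the first result and both halves of the other two are new.

## 2. Couplings and their curvature.

For $g:Y\to[-\infty,+\infty]$ put $g^b(v)=\sup_y\{b(y,v)-g(y)\}$. We use the same notation for the *transpose* of $b$, in which $Y$ and $V$ change roles. Then $g^{bb}$ is the greatest $b$-convex minorant of $g$, and it has the same transform as $g$. A real-valued $g$ is certainly $b$-convex if each $y$ minimizes some $g-b(\cdot,v)$.

We call $b$ *compact* if it is continuous and $Y$, $V$ are compact metric spaces. Apart from the constants $\pm\infty$, the $b$-convex functions are then finite and equicontinuous. Each is a uniform limit of maxima of finitely many functions $b(\cdot,v)-\beta$.

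For differentiable $b$ put

$$P_v(y)=\nabla_v b(y,v),\qquad Q_y(v)=\nabla_y b(y,v).$$

The corresponding maps for $a$ are written $P_u$ and $Q_x$. Four kinds of coupling will occur. All dimensions are positive.

- $b$ is *smooth* if $Y\subseteq R^n$ and $V\subseteq R^{n'}$ are closures of non-empty bounded open sets, $b$ is $C^4$ near $Y\times V$, and each $P_v$ is injective on $Y$ with injective differential.
- $b$ is *standard* if it and its transpose are smooth (so that $n=n'$) and all the sets $P_v(Y)$ and $Q_y(V)$ are convex.
- $b$ is *complete* if $Y=V=R^n$, $b$ is $C^4$, and all the maps $P_v$ and $Q_y$ are diffeomorphisms of $R^n$ onto itself.
- $b$ is *Riemannian* if $Y=V$ is a smooth compact connected Riemannian manifold without boundary and $b=-\frac12\rho^2$, where $\rho$ is the distance.

A curve $y(s)$ is *straight for $v$* if $P_v(y(s))$ is affine in $s$. A curve $v(t)$ is *straight for $y$* if $Q_y(v(t))$ is affine in $t$. A smooth coupling satisfies *Loeper's condition* if, for all $v$ and $v'$, the set $P_v(Y)$ is convex and

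$$h=b(\cdot,v')-b(\cdot,v) \tag{2.1}$$

is quasi-convex along the curves straight for $v$.

Now let $b$ be standard, complete or Riemannian. In the last case we keep away from the cut locus. Take curves $y(s)$, $v(t)$ through $y$, $v$ with velocities $\xi$, $\eta$, such that $y(s)$ is straight for $v$ or $v(t)$ is straight for $y$. Define, at $s=t=0$,

$$B_b(\xi,\eta)=\partial_s\partial_t\,b(y(s),v(t)),\qquad S_b(\xi,\eta)=\partial_s^2\partial_t^2\,b(y(s),v(t)).$$

If $v(t)$ is straight, the acceleration of $y(s)$ enters $S_b$ only through the term $(\ddot y,\partial_t^2Q_y(v(t)))=0$, and symmetrically. So $S_b$ is well defined and unchanged by transposition. It is quadratic in each of $\xi$ and $\eta$. The condition MTW says that $S_b\ge0$ whenever $B_b=0$. Taking the infimum over all points and vectors, we put

$$\kappa(b)=\inf\{S_b/B_b^2\mid B_b\ne0\}\in[-\infty,+\infty[\,.$$

Suppose that $y(s)$ is straight for $v$, and that $v(t)$ starts at $v$ and is straight for $y(0)$. Put $h_t(s)=b(y(s),v(t))-b(y(s),v)$. Then

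$$h_t'(0)=tB,\qquad h_t''(0)=\int_0^t(t-\tau)\,S(\tau)\,d\tau . \tag{2.2}$$

Here $B$ and $S(\tau)$ are the values of $B_b$ and $S_b$ on $\dot y(0)$, $\dot v(\tau)$, and $B$ does not depend on $\tau$. The first formula is the straightness of $v(t)$. For the second, note that $\omega(t)=h_t''(0)$ has $\omega''=S$, $\omega(0)=0$ and $\omega'(0)=(\dot v(0),\partial_s^2P_v(y(s)))=0$. This computation is familiar from [4], [5], [7].

**Lemma 1.**

(a) *If the functions (2.1) are quasi-convex along all sufficiently short curves straight for $v$, then MTW holds.*

(b) *If $b$ is standard or complete and $\lambda\le\kappa(b)$ is real, then (2.1) satisfies $h''\ge\frac12\lambda h'^2$ along every curve straight for $v$.*

(c) *If $b$ is complete, then $\kappa(b)\le0$.*

PROOF. (a) If $B=0$ in (2.2), then $0$ is a critical point of the quasi-convex function $h_t$. Hence $h_t''(0)\ge0$ for small $t$, and $S(0)\ge0$. This settles interior points, and boundary points follow by continuity.

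(b) Take any point of the curve as $y(0)$. Join $v$ to $v'$ by a curve straight for $y(0)$, and use (2.2) with $t=1$.

(c) Otherwise (b) holds with some $\lambda>0$. Then $e^{-\lambda h/2}$ is positive and concave along entire straight lines, so $h$ is constant. But $\nabla h(y)=Q_y(v')-Q_y(v)\ne0$ for $v'\neq v$. ∎

Two deeper facts will be quoted, for use only in the corollaries of §5.

(A) *A standard coupling satisfying MTW satisfies Loeper's condition* ([7], [4]).

(B) *Let $b$ be Riemannian, in dimension at least two, and let it satisfy MTW. If $g$ is a finite $b$-convex function and $\xi$ is an ordinary subgradient of $g$ at $y$, then $y$ minimizes $g-b(\cdot,\exp_y\xi)$* ([10]).

## 3. Closed classes and their conjugates.

In this section the couplings are arbitrary and infinite values are allowed. For a function $K$ on $X\times Y$ define

$$(\mathrm{cl}_2K)(x,\cdot)=K(x,\cdot)^{bb},\qquad(\mathrm{cl}_1K)(\cdot,y)=-\big(-K(\cdot,y)\big)^{aa}.$$

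A *closed class* is an interval $\underline K\le K\le\overline K$ whose ends satisfy

$$\mathrm{cl}_1\underline K=\overline K,\qquad \mathrm{cl}_2\overline K=\underline K. \tag{3.1}$$

For inner products these are the classes of [11, Theorem 1]. A saddle-function is a closed class by itself. A class is *proper* unless it consists of one of the constants $\pm\infty$.

We couple the points $z=\langle x,v\rangle$ of $X\times V$ with the points $w=\langle u,y\rangle$ of $U\times Y$ by

$$e(z,w)=a(x,u)+b(y,v).$$

The next theorem is formal. For inner products it is contained in [11] and [12].

**Theorem 1.** *The closed classes on $X\times Y$ correspond one-to-one to the pairs $F$, $G$ with $F^e=G$ and $G^e=F$, through*

$$\underline K(x,y)=\sup_v\{b(y,v)-F(x,v)\},\qquad\overline K(x,y)=\inf_u\{G(u,y)-a(x,u)\}. \tag{3.2}$$

*All members of the class have the conjugates*

$$\underline L(u,v)=\sup_y\{b(y,v)-G(u,y)\},\qquad\overline L(u,v)=\inf_x\{F(x,v)-a(x,u)\}. \tag{3.3}$$

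*These are the ends of a closed class on $U\times V$, whose conjugate class is the original one.*

PROOF. Given a closed class, put

$$F(x,v)=\sup_y\{b(y,v)-\overline K(x,y)\},\qquad G(u,y)=\sup_x\{a(x,u)+\underline K(x,y)\}. \tag{3.4}$$

Then (3.1) reads as (3.2). Substituting (3.2) in (3.4) gives $F=G^e$ and $G=F^e$. Conversely, for such a pair the functions (3.2) satisfy (3.4), and hence (3.1).

Closure does not change transforms, so (3.4) stays true with any member of the class in place of $\overline K$ or $\underline K$. This gives (3.3). Finally, (3.3) is (3.2) for the transposed couplings, with $F$ and $G$ interchanged. ∎

For compact couplings and a proper class, all these functions are finite and continuous. If we put $\Delta=F(x,v)+G(u,y)-a(x,u)-b(y,v)\ge0$, then

$$\overline K-\underline K=\min_{u,v}\Delta,\qquad \overline L-\underline L=\min_{x,y}\Delta. \tag{3.5}$$

For a saddle-function $K$, the equation $\Delta=0$ says that $\langle x,y\rangle$ is a saddle-point of (1.1).

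## 4. Stable functions.

To refute a minimax theorem one needs saddle-functions in which the two variables interact. They are not easy to write down, since the $b$-convex functions need not form a convex set. We obtain them from the following notion.

Call $\varphi$ *stable* if, for each $C^\infty$ function $\psi$, the function $\varphi+\sigma\psi$ is $b$-convex for all sufficiently small $|\sigma|$. Stability is preserved by adding constants and by taking finite maxima. In the Riemannian case, every point counts as an interior point in what follows.

**Lemma 2.** *Let $b$ be smooth or Riemannian, and let $v$ be an interior point of $V$. There is a dense set of interior points $y_0$ of $Y$ with the following property. For each $\delta>0$ there is a stable $\varphi$ such that $\varphi-b(\cdot,v)$ has its values in $[0,\delta]$, vanishes exactly at $y_0$, and is differentiable there.*

*In the smooth case, $b(\cdot,v)+\varepsilon|P_v-p|^2$ is stable for each $p\in R^{n'}$ and all small $\varepsilon>0$.*

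PROOF. *Smooth case.* It is enough to prove the last statement and take $p=P_v(y_0)$. Write $P=P_v$ and

$$b(\cdot,v+q)=b(\cdot,v)+(P,q)+R_q .$$

Let $\|\cdot\|$ be the $C^2$ norm on a small compact neighborhood of $Y$. The constants $c,C>0$ below depend only on the coupling, $v$ and $p$. For small $q$ we have $\|R_q\|\le C|q|^2$. For $y,y'\in Y$ we have $|P(y')-P(y)|^2\ge c|y'-y|^2$. Also

$$|r(y')-r(y)|\le C\|r\|\,|y'-y|^2\qquad\text{whenever }\nabla r(y)=0 .$$

This is Taylor's formula for nearby points, and it is trivial for distant ones.

Let $\|\sigma\psi\|\le\varepsilon^2$, and fix $y\in Y$. Put $q=2\varepsilon(P(y)-p)+q'$. Then, up to a constant,

$$b(\cdot,v)+\varepsilon|P-p|^2+\sigma\psi-b(\cdot,v+q)=\varepsilon|P-P(y)|^2+r, \tag{4.1}$$

where $r=\sigma\psi-(P,q')-R_q$.

Let $A$ be a right inverse of $DP(y)^T$, bounded uniformly in $y$. The map $q'\mapsto A[\sigma\nabla\psi(y)-\nabla R_q(y)]$ sends the ball $|q'|\le\varepsilon$ into the ball $|q'|\le C\varepsilon^2$. For small $\varepsilon$ it has a fixed point, by Brouwer's theorem. With that choice, $v+q\in V$, $\nabla r(y)=0$ and $\|r\|\le C\varepsilon^2$. The value of (4.1) at $y'$ therefore exceeds its value at $y$ by at least $(c\varepsilon-C\varepsilon^2)|y'-y|^2\ge0$. Since $y$ was arbitrary, stability follows.

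*Riemannian case.* Let $\xi$ be the initial velocity of a minimizing geodesic from $y$ to $z$, parametrized on $[0,1]$, and let $0<t<1$. Then

$$t\,b(\cdot,z)-b(\cdot,\exp_yt\xi)\quad\text{attains its minimum exactly at } y. \tag{4.2}$$

Indeed, with $z'=\exp_yt\xi$,

$$\rho(y',z)^2\le\big(\rho(y',z')+\rho(z',z)\big)^2\le\frac{\rho(y',z')^2}{t}+\frac{\rho(z',z)^2}{1-t},$$

and equality holds throughout exactly when $y'=y$, because geodesics do not branch.

We claim that $t\,b(\cdot,z)$ is stable. Put $\theta=\sqrt t$ and $\zeta=\theta\xi$. As $y$ and $\xi$ vary, $\zeta$ stays in a compact set of vectors that stop short of the cut locus. By (4.2), $y$ minimizes $t\,b(\cdot,z)-\theta\,b(\cdot,\exp_y\zeta)$. So it suffices to show that, for $|\sigma|$ small uniformly in $y$ and $\zeta$, the point $y$ minimizes

$$H=\theta\,b(\cdot,\exp_y\zeta)+\sigma\psi-b\big(\cdot,\exp_y(\theta\zeta+\sigma\nabla\psi(y))\big).$$

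Near $y$ this function is smooth in all the variables, and $\nabla H(y)=0$. For $\sigma=0$, $y$ is its only minimum point, again by (4.2).

For $\sigma=0$ the Hessian of $H$ at $y$, evaluated on $\eta\ne0$, is $\theta\,[I(J_\theta)-I(J_1)]$. Here $I$ is the index form of the geodesic $\exp_y s\zeta$, $0\le s\le1$, and $J_\tau$ is the Jacobi field with $J_\tau(0)=\eta$ and $J_\tau(\tau)=0$, continued by zero beyond $\tau$. The index lemma makes this quantity positive. By compactness, for small $|\sigma|$ the Hessian of $H$ is positive on a ball of fixed radius about $y$, and $H>H(y)$ outside that ball. The claim follows.

Now let $y_0$ lie off the cut locus of $v$, and write $v=\exp_{y_0}\xi$ with $\xi$ minimizing. For $t$ near $1$, the vector $\xi/t$ still stops short of the cut locus. Take $\varphi=t\,b(\cdot,\exp_{y_0}(\xi/t))$, plus the constant that makes $\varphi(y_0)=b(y_0,v)$. By (4.2) it has the required properties, since $\varphi\to b(\cdot,v)$ uniformly as $t\to1$. ∎

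In particular, *every finite $b$-convex function is a uniform limit of stable ones*, because it is a uniform limit of finite maxima of functions $b(\cdot,v)-\beta$ with $v$ interior.

## 5. Minimax theorem.

We say that a compact coupling $b$ is *connected* if all the level sets

$$\{y\mid g(y)-b(y,v)\le\alpha\},\qquad g\ \ b\text{-convex},\ \ v\in V,\ \ \alpha\in R, \tag{5.1}$$

are connected or empty. For fixed $v$, the intersection of any family of sets (5.1) is again such a set, and so is $Y$ itself.

**Theorem 2.** *Let each of $a$ and $b$ be smooth or Riemannian. The following are equivalent.*

(a) *Every perturbation (1.1) of every saddle-function has a saddle-point.*

(b) *The upper conjugate of every saddle-function is a saddle-function.*

(c) *Both $a$ and $b$ are connected.*

*The implication from*  (c) *to* (a) *and* (b) *holds for arbitrary compact couplings. When* (c) *fails, some saddle-function has $\underline L<\overline L$ on a non-empty open set.*

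PROOF. By compactness, (a) says that $\underline L=\overline L$. So does (b), since $\mathrm{cl}_2\overline L=\underline L$ and $\mathrm{cl}_1\underline L=\overline L$ by Theorem 1. The last sentence will follow from the continuity of $\underline L$ and $\overline L$.

*Assume* (c). We use the connectedness argument of [15] and [6]. Let $k$ be a perturbation (1.1), let $\alpha>\max_x\min_yk$, and put $O(x)=\{y\mid k(x,y)<\alpha\}$. These sets are open and non-empty. Their finite intersections are increasing unions of sets (5.1), so they are connected or empty.

Suppose that any $j$ of the sets $O(x)$ meet, but that $O(x_0),\dots,O(x_j)$ do not. Put

$$O'(x)=O(x)\cap O(x_2)\cap\dots\cap O(x_j).$$

Each $O'(x)$ is non-empty, open and connected, and $O'(x_0)$ is disjoint from $O'(x_1)$. The set

$$N=\{x\mid k(x,y)\ge\alpha\ \text{ for all }\ y\notin O(x_0)\cup O(x_1)\}$$

contains $x_0$ and $x_1$, and it is connected because $a$ is. For $x\in N$, the set $O'(x)$ lies in $O'(x_0)\cup O'(x_1)$, and therefore meets exactly one of the two. Each alternative is an open condition on $x$. This contradicts the connectedness of $N$.

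Thus the compact sets $\{y\mid k(x,y)\le\alpha\}$ have the finite intersection property, and $\min_y\max_xk\le\alpha$. This proves (a).

*Assume* (a). By symmetry it suffices to show that $b$ is connected. We do this in two steps.

*Step 1. If $g$ is stable and $v\in V$, the minimum set $M$ of $r=g-b(\cdot,v)$ is connected.*

We may suppose $\min r=0$. If $M$ splits into two non-empty compact parts, choose a $C^\infty$ function $\psi$ equal to $1$ on one part and to $-1$ on the other.

Lemma 2, applied to $a$, gives $u$, an interior point $x_0$, and a stable $f$ such that $h=f-a(\cdot,u)$ satisfies $h\ge0$, $h(x_0)=0$ and $\nabla h(x_0)=0$. Choose a $C^\infty$ function $\chi$ with $\chi(x_0)=0$ and $\nabla\chi(x_0)\ne0$. By stability,

$$K(x,y)=g(y)-f(x)+\varepsilon\chi(x)\psi(y)$$

is a saddle-function for small $\varepsilon>0$. Its perturbation by $\langle u,v\rangle$ is

$$k(x,y)=r(y)-h(x)+\varepsilon\chi(x)\psi(y).$$

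Choosing $y$ in the appropriate part of $M$, we see that $\min_yk(x,y)\le-h(x)-\varepsilon|\chi(x)|\le0$ for each $x$.

On the other hand, $\max_xk(x,y)>0$ for each $y$. For $y\notin M$, take $x=x_0$. For $y\in M$, the function $k(\cdot,y)$ vanishes at $x_0$ and has a non-zero gradient there. By compactness $\min_y\max_xk>0$, contrary to (a).

*Step 2. Every set (5.1) is connected.*

Suppose not, and put $r=g-b(\cdot,v)$. Increasing $\alpha$ slightly, we find disjoint open sets $O_1$ and $O_2$ that cover $\{r\le\alpha\}$ and both meet $\{r<\alpha\}$. These properties survive small uniform changes of $r$. So we may assume that $v$ is interior and $g$ is stable. By Step 1 the minimum set of $r$ lies in one of the two open sets, say $O_1$.

Choose $y_0$ and $\varphi$ as in Lemma 2, with $y_0\in O_2$ and $s_1=r(y_0)<\alpha$. For $s\le s_1$, let $M_s$ be the minimum set of

$$\max\{g,\varphi+s\}-b(\cdot,v).$$

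The value at $y_0$ is $s_1$, so $M_s\subseteq\{r\le\alpha\}$. By Step 1, $M_s$ is connected. It therefore meets exactly one of the two compact sets $O_i\cap\{r\le\alpha\}$, and each alternative is a closed condition on $s$. But $M_s\subseteq O_1$ for very negative $s$, while $M_{s_1}=\{y_0\}\subseteq O_2$. This contradicts the connectedness of $]-\infty,s_1]$. ∎

**Corollary 1.** *For smooth couplings, the statements of Theorem 2 hold if and only if both couplings satisfy Loeper's condition. For standard couplings, they hold if and only if both satisfy MTW. In the latter case (1.2) is a symmetric one-to-one correspondence between the saddle-functions on $X\times Y$ and those on $U\times V$.*

PROOF. Under Loeper's condition $P_v$ maps each set (5.1) homeomorphically onto a convex set, so $b$ is connected.

Conversely, let $b$ be connected and let $v$ be interior. By Lemma 2, the inverse image under $P_v$ of any closed ball is a set (5.1). A segment is the intersection of the closed balls containing it, so its inverse image is also a set (5.1).

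Given $y_0$ and $y_1$, take the segment from $P_v(y_0)$ to $P_v(y_1)$. Intersect its inverse image with $\{h\le\max(h(y_0),h(y_1))\}$, where $h$ is (2.1). The result is connected and contains $y_0$ and $y_1$, so it is mapped onto the whole segment. This is Loeper's condition at $v$. It extends to boundary points $v$ by taking limits in the compact set $Y$.

For standard couplings, use Lemma 1(a) and fact (A). Since MTW is unchanged by transposition, the last statement follows from Theorem 1. ∎

Thus a pair of smooth couplings has a minimax theorem only when every perturbation is quasi-concave-convex, on a product of convex sets, in the coordinates $P_u$, $P_v$. The hypotheses of Sion's theorem [13], including convexity of the domains, are forced by its conclusion.

**Corollary 2.** *Let $X$ and $Y$ be compact connected Riemannian manifolds without boundary, of dimension at least two, with their Riemannian couplings. If*

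$$K(x,y)-\tfrac12\rho(x,u)^2+\tfrac12\rho(y,v)^2$$

*has a saddle-point for every saddle-function $K$ and all $u$, $v$, then both manifolds satisfy MTW. Granting fact*  (B), *the converse is also true.*

PROOF. Recall that every minimizing velocity from $v$ to $y$ is a subgradient of $b(y,\cdot)$ at $v$.

Let $b$ be connected. Take a segment $[\eta_0,\eta_1]$ of tangent vectors at $v$ that stop short of the cut locus. Put $y_i=\exp_v\eta_i$ and $g=\max_i\{b(y_i,\cdot)-b(y_i,v)\}$. The set

$$\{y\mid b(y,\cdot)-b(y,v)\le g\}=\{y\mid g^b(y)-b(y,v)\le0\}$$

is connected and contains $y_0$ and $y_1$. The subgradients of $g$ at $v$ form the segment $[\eta_0,\eta_1]$, so this set lies in the arc $\exp_v[\eta_0,\eta_1]$. It is therefore the whole arc. This is the hypothesis of Lemma 1(a).

Conversely, a non-empty set (5.1) is the minimum set of $g_1-b(\cdot,v)$, where $g_1=\max\{g,b(\cdot,v)+\alpha\}$. It consists of the $y$ for which $v$ minimizes $g_1^b-b(y,\cdot)$. By (B), this is the image under $\exp_v$ of the convex set of subgradients of $g_1^b$ at $v$. Hence it is connected. ∎

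Since MTW implies non-negative sectional curvature [7], a single negatively curved plane in either manifold produces a duality gap. This consequence does not use (B).

## 6. Classes with only one member.

Theorem 2 says when conjugation preserves the classes with one member. We now ask when there are no other classes. The coupling $e$ is standard if $a$ and $b$ are, and complete if they are. Its straight curves are pairs of straight curves, and

$$B_e=B_a+B_b,\qquad S_e=S_a+S_b .$$

For complete couplings we shall need a substitute for compactness. If $N$ is a closed ball with center $y_0$ and radius $r>0$, then

$$\max_{y\in N}b(y,v)-b(y_0,v)\to+\infty\qquad\text{as }|v|\to\infty. \tag{6.1}$$

Indeed, $\langle y,v\rangle\mapsto\langle y,Q_y(v)\rangle$ is a diffeomorphism, so $\mu(v)=\min_{y\in N}|Q_y(v)|$ tends to infinity. Following the gradient of $b(\cdot,v)$ from $y_0$ for arc length $r$, we stay in $N$ and gain at least $r\mu(v)$.

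**Lemma 3.** *Let $a$ and $b$ be both standard or both complete, with $\kappa(a)+\kappa(b)<0$. Then there are a closed class and an interior point $\langle x_0,y_0\rangle$ of $X\times Y$ such that $\underline K$ and $\overline K$ are finite near that point and $\underline K(x_0,y_0)<\overline K(x_0,y_0)$.*

PROOF. After rescaling vectors, we can find interior points $z_0=\langle x_0,v_0\rangle$ and $w_0=\langle u_0,y_0\rangle$, with vectors $\xi=\langle\xi',\xi''\rangle$ at $z_0$ and $\eta=\langle\eta',\eta''\rangle$ at $w_0$, such that

$$B_a(\xi',\eta')=1,\qquad B_b(\eta'',\xi'')=-1,\qquad S_e(\xi,\eta)<0 .$$

Consider the subspace

$$\Lambda=\{\langle-B_b(\zeta,\xi'')\,\eta',\ \zeta\rangle\mid\zeta\in R^n\}.$$

It contains $\eta$, it projects isomorphically onto its second component, and $B_e(\xi,\cdot)$ vanishes on it.

Let $\eta_1,\dots,\eta_l$ be the vectors $-\eta$ and $\eta\pm\delta\omega$, where $\omega$ runs through a basis of $\Lambda$. Their non-negative combinations fill $\Lambda$. Take $\delta>0$ so small that $S_e(\xi,\eta_i)<0$ for all $i$.

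Let $w_i(t)$ be straight for $z_0$ and start at $w_0$ with velocity $\eta_i$. For a small $t>0$ put

$$E_i(z)=e(z,w_i(t))-e(z,w_0)-e(z_0,w_i(t))+e(z_0,w_0).$$

In the complete case add one more function,

$$E_0(x,v)=\max_{y\in N}b(y,v)-b(y_0,v)-\gamma,$$

where $N$ is as in (6.1) and $\gamma$ is so large that $E_0(z_0)<0$. The function

$$F=e(\cdot,w_0)+\max_iE_i$$

is finite, continuous and $e$-convex. Let $G=F^e$, and take the class (3.2). In the standard case both ends are finite everywhere. In the complete case $G(u_0,y)\le\gamma$ for $y\in N$, so both are finite on $X\times N$.

For $t$ small enough, $F$ has the following two properties.

(i) *$z_0$ does not minimize $F-e(\cdot,w_0)$.* Let $z(s)$ be straight for $w_0$ and start at $z_0$ with velocity $\xi$. By (2.2), for $i\ge1$ the function $E_i(z(s))$ and its derivative vanish at $s=0$. Its second derivative there is $\frac12t^2S_e(\xi,\eta_i)+o(t^2)<0$. So all the $E_i$ are negative at $z(s)$ for small $s\neq0$.

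(ii) *$v_0$ minimizes $F(x_0,\cdot)-b(y_0,\cdot)$.* We must show that $\max_iE_i(x_0,v)\ge0$. It is enough to do so on a compact set that does not depend on $t$, namely $V$ or $\{v\mid E_0(x_0,v)\le0\}$. On that set, for $i\ge1$,

$$E_i(x_0,v)=t\,\big(\eta_i'',\,Q_{y_0}(v)-Q_{y_0}(v_0)\big)+O(t^2|v-v_0|).$$

The second components $\eta_i''$ positively span $R^n$, and $Q_{y_0}$ is bi-Lipschitz on compact sets. Hence the maximum is at least $(ct-Ct^2)|v-v_0|\ge0$, with $c>0$.

By (ii), $\underline K(x_0,y_0)=b(y_0,v_0)-F(z_0)$. The infimum in (3.2) defining $\overline K(x_0,y_0)$ is attained at some $u$. This is clear in the standard case. In the complete case $G(\cdot,y_0)$ is lower semi-continuous, and

$$G(u,y_0)\ge\max_{|x-x_0|\le1}a(x,u)-\text{const},$$

so attainment follows from (6.1) for $a$.

Suppose that $\underline K(x_0,y_0)=\overline K(x_0,y_0)$, and put $w=\langle u,y_0\rangle$. Then $F(z_0)+G(w)=e(z_0,w)$, so $z_0$ minimizes $F-e(\cdot,w)$. Consequently the vector

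$$\nabla_ze(z_0,w)-\nabla_ze(z_0,w_0)=\langle Q_{x_0}(u)-Q_{x_0}(u_0),\,0\rangle$$

is a convex combination of the gradients $\nabla E_i(z_0)=tB_e(\cdot,\eta_i)$, $i\ge1$. It thus equals $B_e(\cdot,\omega)$ for some $\omega\in\Lambda$. Its second component is zero and $B_b$ is non-degenerate, so $\omega=0$. Hence $u=u_0$, which contradicts (i). ∎

**Theorem 3.** *For standard couplings $a$ and $b$, the following are equivalent.*

(a) *Every proper closed class on $X\times Y$ consists of a single saddle-function.*

(b) *If $K_1\le K_2$ are bounded functions, with every $K_1(x,\cdot)$ $b$-convex and every $-K_2(\cdot,y)$ $a$-convex, then some saddle-function lies between them.*

(c) $\kappa(a)+\kappa(b)\ge0$.

PROOF. Given $K_1$, the function $G(u,y)=\sup_x\{a(x,u)+K_1(x,y)\}$ is finite and $e$-convex. The upper end of its class is $\mathrm{cl}_1K_1$, which lies between $K_1$ and $K_2$. So (a) implies (b).

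If a saddle-function $K$ lies between the ends of a class, then $\overline K\le\mathrm{cl}_1K=K=\mathrm{cl}_2K\le\underline K$. So (b) implies (a). Lemma 3 shows that (a) implies (c).

Assume (c). We claim that each function $e(z',\cdot)-e(z,\cdot)$ is quasi-convex along the curves straight for $z$. Along such a curve it is a sum of two functions of the type (2.1), one for each coupling. By Lemma 1(b) we can name them $h_1$ and $h_2$, and choose $\lambda\ge0$, so that

$$h_1''\ge\tfrac12\lambda h_1'^2,\qquad h_2''\ge-\tfrac12\lambda h_2'^2 .$$

If $\lambda=0$, both are convex. If $\lambda>0$, then $e^{\lambda(h_1+h_2)/2}$ is the quotient of the convex function $e^{\lambda h_2/2}$ by the positive concave function $e^{-\lambda h_1/2}$. This proves the claim. Lemma 1(b) shows in the same way that the transpose of $b$ satisfies Loeper's condition.

Now fix a proper class and a point $\langle x_0,y_0\rangle$. Let $v_0$ minimize $F(x_0,\cdot)-b(y_0,\cdot)$, and put $z_0=\langle x_0,v_0\rangle$. The set

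$$\Sigma=\{w\mid F(z_0)+G(w)=e(z_0,w)\}$$

is the minimum set of $G-e(z_0,\cdot)$. By the claim, its image under $\nabla_ze(z_0,\cdot)$ is convex. Hence

$$\Gamma=\{P_{v_0}(y)-P_{v_0}(y_0)\mid\langle u,y\rangle\in\Sigma\}$$

is non-empty, compact and convex. By (3.5), it suffices to find a point of $\Sigma$ with second component $y_0$.

Let $T$ be the set of initial velocities of the curves $v(s)$, $0\le s\le1$, that lie in $V$, start at $v_0$ and are straight for $y_0$. It is an invertible affine image of $Q_{y_0}(V)$, and so a convex body.

Since $F=G^e$, the right derivative of $F(x_0,v(s))-b(y_0,v(s))$ at $s=0$ is $\max_{q\in\Gamma}(q,\dot v(0))$. It is non-negative by the choice of $v_0$. The ordinary minimax theorem therefore gives $q\in\Gamma$ with $(q,\eta)\ge0$ for all $\eta\in T$. Let $\langle u,y\rangle\in\Sigma$ correspond to $q$. If $q=0$, then $y=y_0$ and we are done.

Otherwise $(q,\eta)>0$ for all $\eta$ interior to $T$. Along the corresponding curves, $h=b(y,\cdot)-b(y_0,\cdot)$ is quasi-convex and has a positive initial derivative, so $h(v(1))\ge h(v_0)$. By continuity, $h\ge h(v_0)$ throughout $V$. Thus, for all $z$,

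$$F(z)-F(z_0)\ \ge\ e(z,\langle u,y\rangle)-e(z_0,\langle u,y\rangle)\ \ge\ e(z,\langle u,y_0\rangle)-e(z_0,\langle u,y_0\rangle).$$

Hence $\langle u,y_0\rangle\in\Sigma$. ∎

REMARK. By (3.2), statement (a) says that

$$\min_v\{F(x,v)-b(y,v)\}=\max_u\{a(x,u)-F^e(u,y)\}$$

for every finite $e$-convex $F$ and all $x$, $y$. So, for standard couplings, (c) is also the exact condition for strong duality between these generalized convex programs.

EXAMPLE. On convex bodies where $1+\tau(y,v)>0$, consider the logarithmic coupling of [14],

$$b_\tau(y,v)=\tau^{-1}\log\big(1+\tau(y,v)\big),\qquad b_0(y,v)=(y,v).$$

The maps $P_v(y)=y/(1+\tau(y,v))$ and $Q_y$ are projective, so $b_\tau$ is standard. For $\tau\neq0$, the function (2.1) equals $\tau^{-1}\log\big(1+\tau(P_v,v'-v)\big)$. Hence $h''=-\tau h'^2$ along straight curves, and (2.2) gives $S=-2\tau B^2$.

For the pair $b_\sigma$, $b_\tau$, the minimax theorem thus holds for all $\sigma$ and $\tau$. Every proper closed class has one member exactly when $\sigma+\tau\le0$. So the conditions of Theorems 2 and 3 really differ.

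## 7. Infinite values and corner points.

For complete couplings, infinite values and corner points come back. We first compare the two notions of closure.

**Lemma 4.** *Let $b$ be complete, with $S_b\ge0$. Let $g:Y\to[-\infty,+\infty]$ be such that, for every $v$, the function $g-b(\cdot,v)$ is convex in the coordinates $P_v$. Then $g^{bb}-b(\cdot,v)$ is the ordinary closure of this convex function.*

PROOF. The cases where $g$ takes the value $-\infty$, or is identically $+\infty$, are immediate. Otherwise let $\bar g$ be the lower semi-continuous hull of $g$. Each $\bar g-b(\cdot,v)$ is a closed proper convex function of $P_v$, and $g^{bb}\le\bar g$. We must prove the reverse inequality.

Fix $v$. Let $\ell$ be an affine function of $P_v$ that lies below $\bar g-b(\cdot,v)$ and touches it at a point $y_0$. Since $Q_{y_0}$ is onto, we can choose $v'$ and $\beta$ so that $b(\cdot,v')-\beta$ has the same value and gradient at $y_0$ as $b(\cdot,v)+\ell$.

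Then $\bar g-b(\cdot,v')$ is touched from below at $y_0$ by a differentiable function with zero gradient. Being convex in the coordinates $P_{v'}$, it attains its minimum at $y_0$. Thus $g^{bb}\ge b(\cdot,v')-\beta$.

By Lemma 1(b), $b(\cdot,v')-b(\cdot,v)-\beta$ is a convex function of $P_v$, so it lies above its tangent $\ell$. Hence $g^{bb}-b(\cdot,v)\ge\ell$. A closed proper convex function is the supremum of such functions $\ell$, and the lemma follows. ∎

**Theorem 4.** *For complete couplings $a$ and $b$, the following are equivalent.*

(a) *$S_a\ge0$ and $S_b\ge0$ everywhere.*

(b) *For each proper closed class, the set where $\underline K$ and $\overline K$ are both finite is a non-empty product $C\times D$. The sets $C$ and $D$ are convex in the coordinates $P_u$ and $P_v$, for every choice of $u$ and $v$. With relative interiors taken in those coordinates,*

$$\underline K(x,y)=\overline K(x,y)\qquad\text{whenever }x\in\mathrm{ri}\,C\ \text{ or }\ y\in\mathrm{ri}\,D .$$

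(c) *For each closed class, $\underline K=\overline K$ at every interior point of the set where both are finite.*

PROOF. Assume (a). Fix a proper class and a pair $u$, $v$. Let $\underline k$ and $\overline k$ be the perturbations (1.1) of $\underline K$ and $\overline K$, written in the coordinates $P_u$, $P_v$.

By (3.2) and Lemma 1(b), $\underline k$ is a supremum of convex functions of its second variable. For the first variable we have

$$\underline K(x,y)+a(x,u)=-\inf_{v'}\{F(x,v')-a(x,u)-b(y,v')\}.$$

Since $F$ is $e$-convex, Lemma 1(b) shows that the expression in braces is a convex function of $\langle P_u(x),Q_y(v')\rangle$. Its infimum over $v'$ is then a convex function of $P_u(x)$. So $\underline k$ is concave-convex in the ordinary sense, for every $u$ and $v$.

By Lemma 4 and (3.1), $\overline k$ is the ordinary closure of $\underline k$ in the first variable. It is therefore concave-convex as well [11, Lemma 2]. A second use of Lemma 4 shows that $\underline k$ is the ordinary closure of $\overline k$ in the second variable.

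Theorem 1 of [11] applies to any pair of concave-convex functions related in this way, other than the constants $\pm\infty$. It says that both are finite exactly on a non-empty product of convex sets, and that they agree when either variable lies in the relative interior of its set. This is (b).

Clearly (b) implies (c). If (c) holds, Lemma 3 gives $\kappa(a)+\kappa(b)\ge0$. By Lemma 1(c), neither term is positive, so both are zero. Thus $S\ge0$ wherever $B\ne0$, and everywhere by continuity. ∎

Condition (a) is unchanged by transposition, so (b) also applies to the conjugate class.

**Corollary.** *Let $a$ and $b$ be complete, with $S_a\ge0$ and $S_b\ge0$, and let $K$ belong to a proper closed class. The pairs $\langle u,v\rangle$ for which (1.1) has finite lower and upper values form a non-empty product $C'\times D'$ of sets that are convex in all the coordinates $Q_x$, $Q_y$. The two values are equal whenever $u\in\mathrm{ri}\,C'$ or $v\in\mathrm{ri}\,D'$.*

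EXAMPLE. Inner products have $S=0$, and for them the corollary is the corollary to Theorem 4 of [11]. For a curved example, of a kind considered in [8], let

$$b(y,v)=(y,v)+f(y)g(v),$$

where $f$ and $g$ are convex $C^4$ functions on $R^n$ with $\sup|\nabla f|\cdot\sup|\nabla g|<1$. The maps $P_v$ and $Q_y$ differ from the identity by contractions, so $b$ is complete. Moreover

$$b(y,v')-b(y,v)=(P_v(y),v'-v)+f(y)\big[g(v')-g(v)-(\nabla g(v),v'-v)\big].$$

The factor in brackets is non-negative. As a function of $p=P_v(y)$, $f$ has the convex epigraph $\{\langle p,t\rangle\mid t\ge f(p-t\nabla g(v))\}$. So (2.1) is convex along straight curves, and $S_b\ge0$ by (2.2). The corollary applies to any two couplings of this form.
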